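\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PA}{\mathrm{PA}}
\newcommand{\Er}{\mathcal{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\theoremstyle{definition}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}

\begin{document}

\title{On an elementary reason for the failure of Gaussian likelihood scoring}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Schultheiss and B\"uhlmann showed that, for data from a linear structural causal model, Gaussian scoring with nonparametric regression rates every full graph at least as highly as the true one, and strictly higher once a conditional mean is nonlinear. We prove their theorem by exchanging neighboring variables, with the expansion of a square as the only calculation in each exchange. The argument needs no Gaussian distribution theory, no determinants, and no orthogonalization.
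\end{abstract}

\section{Introduction}
We study random variables $X_1,\ldots,X_p$ with finite variances that follow an additive noise model (ANM)
\begin{equation}\label{eq:ANM}
X_j \leftarrow f_j\bigl(X_{\PA(j)}\bigr)+\Er_j, \qquad j=1,\ldots,p.
\end{equation}
Here, $\PA(j)$ is the parent set of $j$ in a directed acyclic graph (DAG) $G^0$, and the errors $\Er_j$ are centered and mutually independent. We call an order of the nodes \emph{causal} if it lists each node after its parents in $G^0$. Identities between random variables are meant almost surely.

Write $\norm{Y}=\EE[Y^2]^{1/2}$. A candidate DAG $G$ with parent sets $\PA^G(j)$ has the residual standard deviations
\begin{equation*}
\sigma_j^G=\bigl\lVert X_j-\EE\bigl[X_j\mid X_{\PA^G(j)}\bigr]\bigr\rVert .
\end{equation*}
Gaussian likelihood scoring, as in \citet{buhlmann2014}, favors graphs for which $\sum_j\log\sigma_j^G$ is small. Since $\Er_j$ is centered and independent of $X_{\PA(j)}$, the true graph has $\sigma_j:=\sigma_j^{G^0}=\norm{\Er_j}$. The method thus relies on the gap
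\begin{equation*}
D(G):=\sum_{j=1}^p\bigl(\log\sigma_j^G-\log\sigma_j\bigr)
\end{equation*}
being positive for all $G\not\supseteq G^0$. As this definition requires, we take $\sigma_j>0$ throughout. We allow $\sigma_j^G=0$, in which case $D(G)=-\infty$.

\citet{schultheiss2023} proved that this gap condition breaks down in linear models, whatever the error distribution. Further examples of wrong decisions under misspecified noise are given by \citet{montagna2023} and, for location-scale models, by \citet{sun2023}. Our purpose is a simpler proof of the theorem. Its one tool is the optimality of the conditional mean: for square-integrable $Y$ and $h(Z)$,
\begin{equation}\label{eq:opt}
\norm{Y-h(Z)}^2=\norm{Y-\EE[Y\mid Z]}^2+\norm{\EE[Y\mid Z]-h(Z)}^2,
\end{equation}
as the cross term vanishes on conditioning on $Z$. Section~\ref{sec:lin} states the theorem and explains the idea, and Section~\ref{sec:beyond} records a by-product for nonlinear models. We compare with earlier arguments in Section~\ref{sec:comp}. The proofs are in Appendix~\ref{app:proofs}.

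\section{Linear data-generating model}\label{sec:lin}
For an order $\pi$ of the nodes, let $G^\pi$ be the full DAG in which the parents of a node are all its predecessors. We write $Z_j=X_{\PA^{G^\pi}(j)}$ for the vector of variables that precede $X_j$.

\begin{theo}[\citealp{schultheiss2023}, Theorem 1]\label{theo:main}
Assume that
\begin{equation*}
X_j\leftarrow\sum_{k\in\PA(j)}\beta_{jk}X_k+\Er_j, \qquad j=1,\ldots,p,
\end{equation*}
with centered, mutually independent errors of finite variance. Then $D(G^\pi)\le 0$ for every order $\pi$. Moreover, $D(G^\pi)<0$ if, for some $j$,
\begin{equation}\label{eq:nonlin}
\EE[X_j\mid Z_j]\neq Z_j^\top\beta^{\pi,j}, \quad\text{where}\quad \beta^{\pi,j}=\EE\bigl[Z_jZ_j^\top\bigr]^{-1}\EE[Z_jX_j].
\end{equation}
In words, no full graph scores worse than the true graph, and one nonlinear conditional mean is enough to make it score better.
\end{theo}

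The inverse in \eqref{eq:nonlin} exists because $X_1,\ldots,X_p$ are linearly independent: their span contains the $p$ nonzero, uncorrelated errors. For the first node of $\pi$, the conditional mean and the linear predictor are both zero.

To bound $D(G^\pi)$ from above, one does not have to find the best linear predictors for $\pi$. It suffices to exhibit \emph{some} linear predictors whose residual norms multiply to $\prod_j\sigma_j$. In a causal order, the structural equations provide them. We carry them over to $\pi$ by exchanging two neighbors at a time, using that
\begin{equation}\label{eq:swap}
\norm{U}\,\norm{V-tU}=\norm{V}\,\norm{U-sV} \quad\text{whenever}\quad t\norm{U}^2=s\norm{V}^2 .
\end{equation}
Thus, every slope $t$ for predicting $V$ from $U$, good or bad, is matched by a slope $s$ for predicting $U$ from $V$ that attains the same score. Nothing is assumed about the dependence between $U$ and $V$. This is why the exchange can be repeated without keeping track of any distribution, independence, or orthogonality.

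\subsection{Illustrative example}
Take $X_1\leftarrow\Er_1$, $X_2\leftarrow X_1+\Er_2$, and $X_3\leftarrow X_2+\Er_3$ with unit error variances. Three exchanges reverse the order, and they produce the following residuals $R_j$.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|ccc|c}
order & $R_1$ & $R_2$ & $R_3$ & $\norm{R_1}^2\,\norm{R_2}^2\,\norm{R_3}^2$\\ \hline
$1,2,3$ & $X_1$ & $X_2-X_1$ & $X_3-X_2$ & $1\cdot1\cdot1$\\
$2,1,3$ & $X_1-\frac12X_2$ & $X_2$ & $X_3-X_2$ & $\frac12\cdot2\cdot1$\\
$2,3,1$ & $X_1-\frac12X_2$ & $X_2$ & $X_3-X_2$ & $\frac12\cdot2\cdot1$\\
$3,2,1$ & $X_1-\frac12X_2$ & $X_2-\frac23X_3$ & $X_3$ & $\frac12\cdot\frac23\cdot3$
\end{tabular}
\end{center}
The last row ties with the true model, and conditional means can only improve on it. For instance, if $\Er_1$ is uniform on $\{-1,1\}$ and $\Er_2$ is standard normal, then $\EE[X_1\mid X_2,X_3]=\tanh(X_2)$ beats $X_2/2$, and the reversed order is strictly preferred.

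\section{Beyond linear models}\label{sec:beyond}
An exchange involves only two structural equations. Hence, the same identity shows that one linear edge can destroy the gap condition, however nonlinear the other effects are.

\begin{prop}\label{prop:edge}
In the ANM \eqref{eq:ANM}, let $k\in\PA(j)$ immediately precede $j$ in some causal order, and assume that
$f_j(X_{\PA(j)})=tX_k+g(X_{\PA(j)\setminus\{k\}})$ for a constant $t$ and a function $g$. Let $\pi$ be this order with $k$ and $j$ exchanged, so that $G^\pi\not\supseteq G^0$. Then $D(G^\pi)\le0$, with equality if and only if
\begin{equation*}
\EE[\Er_k\mid t\Er_k+\Er_j]=s\,(t\Er_k+\Er_j), \quad\text{where}\quad s=\frac{t\sigma_k^2}{t^2\sigma_k^2+\sigma_j^2}.
\end{equation*}
\end{prop}

Gaussian errors give equality. This agrees with the result of \citet{rothenhausler2018} that covered linear edges can be reversed in partially linear models with Gaussian noise.

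\section{Discussion}
\subsection{Comparison with earlier arguments}\label{sec:comp}
The proof of \citet{schultheiss2023} passes to a Gaussian vector with the same second moments. It quotes that such a vector follows a linear model in every order, deduces from the Kullback--Leibler divergence that these models have equal scores, and transfers this to the given distribution through the least squares residual variances. It concludes with \eqref{eq:opt}.

The shortest alternative we know replaces the Gaussian vector by matrix algebra. In any order, the norms of the least squares residuals form the diagonal of the Cholesky factor of the reordered covariance matrix; see, e.g., \citet[Appendix B]{wienobst2025}. Their product is then the square root of a determinant that does not depend on the order; compare \citet[Section 3]{ye2019}. One identifies these residuals with the errors in a causal order and again concludes with \eqref{eq:opt}. This is also brief, once one grants the link between regression and the Cholesky factor and the product rule for determinants.

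Our proof keeps the common last step and replaces everything before it by repeated use of the scalar identity \eqref{eq:swap}. It is simpler in that none of the multivariate results above is quoted or reproved, while the complete argument still takes three short paragraphs. Least squares coefficients appear only in its last line, to match the wording of \eqref{eq:nonlin}.

The ingredients have precedents. Proving an invariance by reversing one covered edge at a time is the method of \citet{chickering1995}. When $U$ and $V-tU$ are independent and Gaussian, our update is the arc reversal of \citet{shachter1989}. The identity \eqref{eq:swap} is classical geometry. For least squares slopes, it computes the area of a parallelogram from either base, and for general slopes it is a rescaled form of the symmetry lemma in \citet[Chapter 1]{axler2001}. What we add is the observation that arc reversal preserves the score of arbitrary linear residuals, and that this is all Theorem~\ref{theo:main} requires.

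\subsection{Conclusion}
A linear prediction can always be turned around at no cost in Gaussian score. In a linear model, nonparametric regression has nothing to gain in a causal order, whereas it may gain in the others. These two facts account for both parts of Theorem~\ref{theo:main}. The first is local, so the problem can persist in models that are linear along just one edge.

\begin{thebibliography}{99}

\bibitem[Axler et~al.(2001)]{axler2001}
Axler, S., Bourdon, P., and Ramey, W. (2001).
\newblock \emph{Harmonic Function Theory}.
\newblock Springer, 2nd edition.

\bibitem[B\"uhlmann et~al.(2014)]{buhlmann2014}
B\"uhlmann, P., Peters, J., and Ernest, J. (2014).
\newblock CAM: Causal additive models, high-dimensional order search and penalized regression.
\newblock \emph{Ann. Statist.}, 42(6):2526--2556.

\bibitem[Chickering(1995)]{chickering1995}
Chickering, D.~M. (1995).
\newblock A transformational characterization of equivalent Bayesian network structures.
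\newblock In \emph{Proceedings of the Eleventh Conference on Uncertainty in Artificial Intelligence}, pages 87--98.

\bibitem[Montagna et~al.(2023)]{montagna2023}
Montagna, F., Noceti, N., Rosasco, L., Zhang, K., and Locatello, F. (2023).
\newblock Causal discovery with score matching on additive models with arbitrary noise.
\newblock arXiv:2304.03265.

\bibitem[Rothenh\"ausler et~al.(2018)]{rothenhausler2018}
Rothenh\"ausler, D., Ernest, J., and B\"uhlmann, P. (2018).
\newblock Causal inference in partially linear structural equation models.
\newblock \emph{Ann. Statist.}, 46(6A):2904--2938.

\bibitem[Schultheiss and B\"uhlmann(2023)]{schultheiss2023}
Schultheiss, C. and B\"uhlmann, P. (2023).
\newblock On the pitfalls of Gaussian likelihood scoring for causal discovery.
\newblock \emph{J. Causal Inference}, 11(1). arXiv:2210.11104.

\bibitem[Shachter and Kenley(1989)]{shachter1989}
Shachter, R.~D. and Kenley, C.~R. (1989).
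\newblock Gaussian influence diagrams.
\newblock \emph{Management Sci.}, 35(5):527--550.

\bibitem[Sun and Schulte(2023)]{sun2023}
Sun, X. and Schulte, O. (2023).
\newblock Cause-effect inference in location-scale noise models: Maximum likelihood vs.\ independence testing.
\newblock arXiv:2301.12930.

\bibitem[Wien\"obst et~al.(2025)]{wienobst2025}
Wien\"obst, M., Henckel, L., and Weichwald, S. (2025).
\newblock Embracing discrete search: A reasonable approach to causal structure learning.
\newblock arXiv:2510.04970.

\bibitem[Ye et~al.(2019)]{ye2019}
Ye, Q., Amini, A.~A., and Zhou, Q. (2019).
\newblock Optimizing regularized Cholesky score for order-based learning of Bayesian networks.
\newblock arXiv:1904.12360.

\end{thebibliography}

\newpage
\appendix
\section{Proofs}\label{app:proofs}
\subsection{Proof of Theorem \ref{theo:main}}
Call $R_1,\ldots,R_p$ \emph{linear residuals} for an order if each $X_j-R_j$ is some linear combination of the variables before $X_j$. We claim that every order has linear residuals with $\prod_j\norm{R_j}=\prod_j\sigma_j$. For a causal order, take $R_j=\Er_j$. Every order is reached from this one by exchanges of neighbors, so it suffices to show that one exchange preserves the claim.

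Let $k$ come immediately before $j$, and let $t$ be the coefficient of $X_k$ in $X_j-R_j$. Put $U=R_k$ and $V=R_j+tU$. Then $X_k-U$ and $X_j-V$ are linear combinations of the variables before $X_k$. In particular, $V\ne0$ by linear independence. With $c=t\norm{U}^2$ and $s=c/\norm{V}^2$, expanding the squares gives \eqref{eq:swap}:
\begin{equation*}
\norm{U}^2\,\norm{V-tU}^2=\norm{U}^2\norm{V}^2-2c\,\EE[UV]+c^2=\norm{V}^2\,\norm{U-sV}^2 .
\end{equation*}
The left side is $\norm{R_k}^2\norm{R_j}^2$. Replacing $R_j$ by $V$ and $R_k$ by $U-sV$ therefore preserves the product. It yields linear residuals for the exchanged order, since $X_k$ may now use $X_j$ and all other nodes keep their predecessors. This proves the claim.

Take such residuals for $\pi$. By \eqref{eq:opt}, $\sigma_j^{G^\pi}\le\norm{R_j}$ for each $j$, and hence $D(G^\pi)\le0$. If $D(G^\pi)=0$, all these inequalities are equalities, so \eqref{eq:opt} gives $\EE[X_j\mid Z_j]=X_j-R_j=Z_j^\top b_j$ for some vectors $b_j$. Multiplying by $Z_j$ and taking expectations shows that $b_j=\beta^{\pi,j}$, so \eqref{eq:nonlin} holds for no $j$. \qed

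\subsection{Proof of Proposition \ref{prop:edge}}
Each node $l\notin\{j,k\}$ has the same predecessors in $\pi$ as in the causal order. They include its parents and are independent of $\Er_l$, so $\sigma_l^{G^\pi}=\sigma_l$.

Let $W$ collect the variables that precede both $X_k$ and $X_j$, and put $U=\Er_k$ and $V=\Er_j+tU$. The pair $(U,V)$ is centered and independent of $W$, while $X_k-U$ and $X_j-V$ are functions of $W$. In particular, conditioning on $(W,X_j)$ is the same as conditioning on $(W,V)$. It follows that
\begin{equation*}
\sigma_j^{G^\pi}=\norm{V} \quad\text{and}\quad \sigma_k^{G^\pi}=\norm{U-\EE[U\mid V]}.
\end{equation*}
The number $s$ in the proposition satisfies $s\norm{V}^2=t\norm{U}^2$. Thus, \eqref{eq:swap} gives $\sigma_k\sigma_j=\norm{V}\,\norm{U-sV}$, and
\begin{equation*}
D(G^\pi)=\log\frac{\norm{U-\EE[U\mid V]}}{\norm{U-sV}} .
\end{equation*}
By \eqref{eq:opt}, this is at most zero, with equality if and only if $\EE[U\mid V]=sV$. \qed

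\end{document}
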